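\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cf}{\mathcal F}
\newcommand{\ck}{\mathcal K}
\newcommand{\xs}{x^\star}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\A}[1]{\textup{($\mathcal A$#1)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title[Truncated algorithms without moments away from the root]{Almost sure
convergence of randomly truncated stochastic algorithms without moments away
from the root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{lelong} proved that the randomly truncated algorithm of \citet{chenzhu}
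converges almost surely when the second moment of the observations is bounded on
every compact set. We show that integrability is needed only in an arbitrarily
small neighbourhood of the root. Elsewhere, one inequality between truncated
moments is enough. It allows Cauchy noise and infinite means, and it puts no
constraint on the gains (Theorem~\ref{thm:main}). The resulting tail thresholds
are optimal. We also determine the worst-case decay of the distribution of the
number of truncations.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic algorithms look for a root $\xs$ of a function $u(x)=\E(U(x,Z))$ which
is known only through samples. The recursion of \citet{rm},
\[
X_{n+1}=X_n-\gamma_{n+1}U(X_n,Z_{n+1}),
\]
may explode when $U$ grows faster than linearly. \citet{chenzhu} stabilised it by
restarting it whenever it leaves a compact set, which is then enlarged. For this
procedure, \citet[Theorem~1]{lelong} proved that almost surely $X_n\to\xs$ with
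finitely many truncations, under three conditions:
\begin{itemize}
\item $u$ is continuous and $(u(x)\,|\,x-\xs)>0$ for $x\ne\xs$;
\item $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$;
\item $x\mapsto\E(\norm{U(x,Z)}^2)$ is bounded on every compact set.
\end{itemize}

Related results go in several directions. \citet{chen} treats general Lyapunov
functions under pathwise noise conditions, which involve the unknown trajectory.
\citet{amp} and \citet{fort} consider Markovian observations with moment bounds
on every compact set. For the untruncated recursion, \citet{krv} allow a noise
without variance, or even without mean, provided it obeys a strong law of large
numbers adapted to the gains. \citet{nguyen} prove convergence under
$\sum_n\gamma_n^q<\infty$, for any $q>1$, when the drift is Lipschitz, has a
Lyapunov function of quadratic type, and the $q$-th moment of the noise is
controlled on the whole space. In all the verifiable criteria we know of, the
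gains must be matched with the heaviest noise that the algorithm can meet.

We prove that they need only be matched with the noise near $\xs$. Away from
$\xs$, uniform integrability is sufficient, and so are symmetric tails of order
$1/t$. Tails of any positive index are allowed when the large observations push
towards the root, as they do in convex problems. In these regimes the noise need
not average out. For instance, a Cauchy noise keeps producing steps of size one
for every gain sequence with $\sum_n\gamma_n=\infty$, so the algorithm does not
track the mean differential equation. We show instead that from any bounded set
it is captured by $\xs$ with probability bounded from below, and that the
truncations supply as many attempts as needed.

We also strengthen the second conclusion of Lelong's theorem. \citet{amp} showed,
for their variant of the algorithm, that the number of truncations has a
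superexponential tail. We find the optimal rate in the present setting. Under
Lelong's hypotheses and for $\gamma_n=n^{-a}$, the probability of at least $k$
truncations is at most $k^{-(2a-o(1))k}$, and this is attained.

Several of our tools are borrowed. Combining recurrence with a lock-in estimate
is classical \citep{bmp,borkar}, and \citet{yaji} apply it to algorithms with
resets. Exit times are estimated with test functions as in \citet{nh}. Describing
a random walk by its truncated moments follows \citet{pruitt}. The high power of
an excess over a level used in Lemma~\ref{lem} is close to the projection
argument of \citet{nguyen}, where the condition $\sum_n\gamma_n^q<\infty$ also
appears.

Section~\ref{sec:frame} describes the algorithm. Section~\ref{sec:as} states the
verifiable criterion and a more general theorem, which is proved in
Section~\ref{sec:proof}. Section~\ref{sec:number} deals with the number of
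truncations and Section~\ref{sec:opt} with optimality.

\section{General framework}\label{sec:frame}

Let $Z$ be a random variable in $\R^{d'}$ and let $U:\R^d\times\R^{d'}\to\R^d$ be
measurable. We write $u(x)=\E(U(x,Z))$ at the points where this expectation
exists. We assume neither that it exists everywhere nor that it is continuous.

Let $(Z_n)_{n\ge1}$ be independent copies of $Z$ and $\cf_n=\sigma(Z_1,\dots,Z_n)$.
The gains $(\gamma_n)_{n\ge1}$ are positive, deterministic and nonincreasing, and
$\Gamma_n=\gamma_1+\dots+\gamma_n$. The compact sets $\ck_j$ satisfy
\begin{equation}\label{eq:K}
\ck_j\subset\operatorname{int}(\ck_{j+1}),\qquad \bigcup_{j\ge0}\ck_j=\R^d,
\end{equation}
so every compact set is contained in one of them. Starting from a deterministic
$X_0\in\ck_0$ and $\sigma_0=0$, we set
$X_{n+\frac12}=X_n-\gamma_{n+1}U(X_n,Z_{n+1})$ and
\[
(X_{n+1},\sigma_{n+1})=
\begin{cases}
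(X_{n+\frac12},\sigma_n)&\text{if }X_{n+\frac12}\in\ck_{\sigma_n},\\
(X_0,\sigma_n+1)&\text{otherwise.}
\end{cases}
\]
The total number of truncations is $\sigma_\infty=\lim_n\sigma_n$. The $k$-th one
occurs at time $\nu_k=\inf\{n:\sigma_n=k\}\ge k$. We denote by
$(Y^{s,x}_n)_{n\ge s}$ the untruncated recursion started from $x$ at time $s$ and
driven by the same $Z_n$. Thus $X$ coincides with $Y^{s,X_s}$ up to the first
truncation after time $s$.

Throughout, $W:\R^d\to[0,\infty)$ is a $C^2$ function which vanishes only at
$\xs$ and tends to infinity at infinity. The standard choice is
$W(x)=\norm{x-\xs}^2/2$. The sets $\{W\le r\}$, $r>0$, are compact and form a
basis of neighbourhoods of $\xs$. The letter $C$ denotes constants which may
change from line to line.

For $t>0$, we introduce the cut-off $w_t(x)=(1-\norm{U(x,Z)}^2/t^2)^+$ and
\[
u_t(x)=\E\big(w_t(x)\,U(x,Z)\big),\qquad h_t(x)=t\,\E\big(1-w_t(x)\big).
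\]

\begin{rem}\label{rem:h}
Both quantities are always finite. The first is a truncated mean. The second
measures the tails, since
\[
h_t(x)=\frac2t\int_0^t v\,\P(\norm{U(x,Z)}>v)\,dv
\le\E\big(\min(\norm{U(x,Z)},t)\big).
\]
In particular, $h_t(x)\le2C$ if $\P(\norm{U(x,Z)}>v)\le C/v$ for all $v>0$.
\end{rem}

\section{Almost sure convergence}\label{sec:as}

In our main result, the exponent $q$ links the gains to the noise near $\xs$
only.

\begin{thm}\label{thm:main}
Let $q>1$ and assume the following.
\begin{itemize}
\item[\A1] For every compact set $K\subset\R^d\setminus\{\xs\}$, there are
$c,t_0>0$ such that
\[
(u_t(x)\,|\,\nabla W(x))\ge c\,(1+h_t(x))\qquad\text{for all }x\in K,\ t\ge t_0.
\]
\item[\A2] $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^q<\infty$.
\item[\A3] There are a neighbourhood of $\xs$ and a constant $C$ such that
$\P(\norm{U(x,Z)}>t)\le Ct^{-q}$ for all $x$ in this neighbourhood and all $t>0$.
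\end{itemize}
Then, for all compact sets satisfying \eqref{eq:K} and all $X_0\in\ck_0$, we have
$X_n\to\xs$ almost surely. Moreover, $\P(\sigma_\infty\ge k)$ decreases at least
geometrically in $k$.
\end{thm}

We deduce it from a more general statement, which needs a sign condition on the
drift only near $\xs$. By \A3, $u$ is well defined there.

\begin{thm}\label{thm:gen}
The conclusions of Theorem~\ref{thm:main} hold under \A2, \A3 and the following
two hypotheses.
\begin{itemize}
\item[\A4] For some neighbourhood $V$ of $\xs$, the function $(u\,|\,\nabla W)$
has a positive lower bound on every compact subset of $V\setminus\{\xs\}$.
\item[\A5] For every compact set $K\subset\R^d\setminus\{\xs\}$, there are
$\lambda,\bar\gamma>0$ such that
\[
\E\Big(e^{-\lambda[W(x-\gamma U(x,Z))-W(x)]}\Big)\ge1+\gamma
\qquad\text{for all }x\in K,\ 0<\gamma\le\bar\gamma.
\]
\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
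Near $\xs$, $U(x,Z)$ is integrable, so letting $t\to\infty$ in \A1 gives \A4.

To obtain \A5, fix $K$, take $c,t_0$ from \A1, and choose $L>0$ such that
\[
W(x-v)-W(x)\le-(v\,|\,\nabla W(x))+L\norm v^2\qquad(x\in K,\ \norm v\le1).
\]
Let $\eta=\min(1,c/(2L))$, $\lambda=1/(L\eta^2)$ and $\bar\gamma=\eta/t_0$. For
$x\in K$ and $\gamma\le\bar\gamma$, put $t=\eta/\gamma$, $U=U(x,Z)$, $w=w_t(x)$
and $\Delta=W(x-\gamma U)-W(x)$. If $w>0$, then $\gamma\norm U\le1$, and hence
$1-\lambda\Delta\ge w+\lambda\gamma(U\,|\,\nabla W(x))$. Since $0\le w\le1$ and
$w^2\ge1-2(1-w)$, we have in all cases
\[
e^{-\lambda\Delta}\ge w(1-\lambda\Delta)
\ge1-2(1-w)+\lambda\gamma\,(wU\,|\,\nabla W(x)).
\]
Taking expectations and using $\lambda c\ge2/\eta\ge2$, we get
\[
\E(e^{-\lambda\Delta})\ge1+\gamma\Big(\lambda c\,(1+h_t(x))-\frac2\eta h_t(x)\Big)
\ge1+\gamma.
\]
Theorem~\ref{thm:gen} therefore applies.
\end{proof}

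Here are three situations in which \A1 holds.

\begin{cor}\label{cor}
Under \A2 and \A3, the conclusions of Theorem~\ref{thm:main} hold in each of the
following cases.
\begin{enumerate}
\item[(i)] The family $(U(x,Z))_{x\in K}$ is uniformly integrable for every
compact $K$, $u$ is continuous, and $(u\,|\,\nabla W)>0$ outside $\xs$.
\item[(ii)] For every $x$, the law of $U(x,Z)$ is symmetric about a point
$\bar u(x)$, where $\bar u$ is continuous and $(\bar u\,|\,\nabla W)>0$ outside
$\xs$. Moreover, for every compact $K$,
\begin{equation}\label{eq:weak}
\sup_{x\in K}\ \sup_{t>0}\ t\,\P(\norm{U(x,Z)}>t)<\infty.
\end{equation}
\item[(iii)] The map $U(\cdot,z)$ is monotone for every $z$ (for instance, a
subgradient of a convex function), and \A4 holds with $W(x)=\norm{x-\xs}^2/2$.
Moreover, either $U(x,Z)$ is integrable for every $x$, or for every compact $K$
there are $C,t_0$ such that
\begin{equation}\label{eq:feller}
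t\,\P(\norm{U(x,Z)}>t)\le C\Big(1+\E\big(\norm{U(x,Z)}\ind{\norm{U(x,Z)}\le t}\big)\Big)
\quad(x\in K,\ t\ge t_0).
\end{equation}
\end{enumerate}
\end{cor}

Case (i) with $q=2$ and the standard $W$ already contains Lelong's theorem, and
requires his second moment bound only near $\xs$.

\begin{proof}
Fix a compact set $K$ which does not contain $\xs$. In cases (i) and (ii), $h_t$
is bounded on $K$ uniformly in $t$, by Remark~\ref{rem:h}. It is thus enough to
prove that $u_t$ converges uniformly on $K$, to $u$ or to $\bar u$ respectively.
In case (i), this follows from uniform integrability.

In case (ii), let $\xi=U(x,Z)-\bar u(x)$. The map $F_t(v)=(1-\norm v^2/t^2)^+v$
is odd and $2$-Lipschitz, so $u_t(x)=\E(F_t(\bar u(x)+\xi)-F_t(\xi))$. The
integrand is bounded by $2\norm{\bar u(x)}$, and it tends to $\bar u(x)$
uniformly for $x\in K$ and bounded $\xi$. By \eqref{eq:weak}, the laws of $\xi$,
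$x\in K$, are tight. This gives the uniform convergence.

In case (iii), take $\xs=0$ and write $U(x)$ for $U(x,Z)$. For $\rho>0$, let
$G_\rho$ be the maximum of $\norm{U(y)}$ over the $2d$ points $y=\pm\rho e_i$,
where $(e_i)$ is the canonical basis. Apply $(U(x)-U(y)\,|\,x-y)\ge0$ at the one
which maximises $(U(x)\,|\,y)$. This gives
\begin{equation}\label{eq:mono}
(U(x)\,|\,x)\ge\rho\,d^{-1/2}\norm{U(x)}-(\norm x+\rho)G_\rho.
\end{equation}
With $\rho$ large, we get $\norm{U(x)}\le CG_\rho$ on $K$. Hence
$\E(1-w_t(x))\to0$ uniformly on $K$, and \eqref{eq:feller} also holds in the
integrable case.

Now take $\rho<\operatorname{dist}(0,K)$ so small that the sphere of radius
$\rho$ lies in the neighbourhoods of \A3 and \A4. For $x\in K$ and
$y=\rho x/\norm x$, monotonicity gives $(U(x)\,|\,x)\ge(U(y)\,|\,x)$, so
\[
(u_t(x)\,|\,x)\ge(u(y)\,|\,x)-\norm x\,\E\big((1-w_t(x))\norm{U(y)}\big).
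\]
These $U(y)$ are uniformly integrable by \A3. By \A4, there is therefore $c>0$
such that $(u_t(x)\,|\,x)\ge c$ on $K$ for large $t$. Finally, we use
Remark~\ref{rem:h}, then \eqref{eq:feller} at $t/2$, and then \eqref{eq:mono}
multiplied by $w_t(x)$, where $G_\rho$ is now integrable:
\[
h_t(x)\le2\,\E\big(\min(\norm{U(x)},t/2)\big)
\le C\big(1+\E(w_t(x)\norm{U(x)})\big)\le C\big(1+(u_t(x)\,|\,x)\big).
\]
Together with $(u_t(x)\,|\,x)\ge c$, this is \A1.
\end{proof}

\begin{rem}
Condition \eqref{eq:feller} asks for no moment. It holds as soon as
\[
\P(\norm{U(x,Z)}>bt)\le\tfrac12\P(\norm{U(x,Z)}>t)
\]
for some $b>1$, all $x\in K$ and all large $t$. To see this, restrict the
expectation in \eqref{eq:feller} to $\{t/b<\norm{U(x,Z)}\le t\}$.

As an example, consider the equation $\E(e^{xZ})=\mu$, where $Z$ is a standard
exponential variable and $\mu>1$. Here $U(x,z)=e^{xz}-\mu$ for $z\ge0$, and
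$\xs=1-1/\mu$. For $t>\mu$, $\P(|U(x,Z)|>t)$ equals $(t+\mu)^{-1/x}$ if $x>0$ and
vanishes if $x\le0$. The second moment is infinite for $x\ge1/2$, and the mean is
infinite for $x\ge1$. Yet case (iii) applies with any $q\in(1,1/\xs)$. The
algorithm thus converges from every starting point for $\gamma_n=n^{-a}$,
$\xs<a\le1$.
\end{rem}

\section{Proof of Theorem~\ref{thm:gen}}\label{sec:proof}

We need a bound on the probability that the untruncated recursion climbs above a
given level. The level is allowed to decrease with time, which will be useful in
Section~\ref{sec:number}.

\begin{lemma}\label{lem}
Let $p>1$, $R\ge2r>0$ and $c>0$. Assume that $\gamma_n\to0$, that
\[
\sup_{W(x)\le R}\ \sup_{t>0}\ t^p\,\P(\norm{U(x,Z)}>t)<\infty,
\]
and that $(u\,|\,\nabla W)\ge3c$ on $\{r\le W\le R\}$. Then there are $C$ and
$s_0$ with the following property. Let $s\ge s_0$, let $(\ell_n)_{n\ge s}$ be a
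deterministic sequence in $[r,R-r]$ with $0\le\ell_n-\ell_{n+1}\le c\gamma_{n+1}$,
and let $W(x)\le\ell_s$. Then, for all $n>s$,
\[
\P\big(W(Y^{s,x}_i)>\ell_i+r\text{ for some }s<i\le n\big)
\le C\sum_{i=s+1}^n\gamma_i^p.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $R\ge2$ be an integer. Let $r\in(0,1/2)$ be so small that $\{W\le2r\}$ lies
in the neighbourhoods of \A3 and \A4. Define
\[
G_s=\big\{W(Y_n^{s,X_s})\le R\text{ for all }n\ge s,\text{ and }
W(Y_n^{s,X_s})\le2r\text{ for all large }n\big\}.
\]
We proceed in three steps.

\begin{itemize}
\item \emph{Capture.} We show that there are $\varepsilon>0$ and $s_0$, depending
on $r$ and $R$, such that
\begin{equation}\label{eq:capture}
\P(G_s\,|\,\cf_s)\ge\varepsilon\quad\text{on }\{W(X_s)\le R-1\},
\quad\text{for all }s\ge s_0.
\end{equation}
Take $\lambda,\bar\gamma$ from \A5 for $K=\{r\le W\le R\}$. Let
$\gamma_s\le\bar\gamma$, $W(x)\le R-1$, $Y=Y^{s,x}$ and
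$\theta=\inf\{n\ge s:Y_n\notin K\}$. On $\{\theta>n\}$,
\[
\E(e^{-\lambda W(Y_{n+1})}\,|\,\cf_n)\ge e^{-\lambda W(Y_n)}+\gamma_{n+1}e^{-\lambda R}.
\]
As $0\le e^{-\lambda W}\le1$, it follows that
$\E(\sum_{s\le n<\theta}\gamma_{n+1})\le e^{\lambda R}$. Hence $\theta<\infty$
almost surely, by \A2. Optional stopping then gives
\[
e^{-\lambda(R-1)}\le\E(e^{-\lambda W(Y_\theta)})\le\P(W(Y_\theta)<r)+e^{-\lambda R}.
\]
On $\{W(Y_\theta)<r\}$, we use the Markov property and Lemma~\ref{lem}, with
$p=q$, with $2r$ in place of $R$, and with $\ell_n=r$. The conditional
probability that $W(Y_n)$ exceeds $2r$ after time $\theta$ is at most
$C\sum_{i>s}\gamma_i^q$, which is less than $1/2$ for large $s$. This proves
\eqref{eq:capture} with $\varepsilon=(e^{-\lambda(R-1)}-e^{-\lambda R})/2$.

\item \emph{Truncations.} Take $R\ge W(X_0)+1$ and $k_0\ge s_0$ such that
$\{W\le R\}\subset\ck_{k_0}$. Let $k\ge k_0$. On $\{\nu_k=s\}$ we have $s\ge s_0$
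and $X_s=X_0$, and if $G_s$ occurs there is no further truncation. By
\eqref{eq:capture},
\[
\P(\sigma_\infty\ge k+1)\le(1-\varepsilon)\,\P(\sigma_\infty\ge k).
\]
This is the geometric bound. In particular, $\sigma_\infty<\infty$ and $(X_n)_n$
is bounded, almost surely.

\item \emph{Convergence.} Let $R$ be arbitrary again. For each $N$, L\'evy's
zero--one law shows that $\P(\bigcup_{j\ge N}G_j\,|\,\cf_s)$ tends almost surely
to the indicator of this union. In view of \eqref{eq:capture}, infinitely many
$G_s$ occur almost surely on $\{\sup_nW(X_n)\le R-1\}$. One of them occurs after
the last truncation, when $X=Y^{s,X_s}$. Hence $\limsup_nW(X_n)\le2r$ almost
surely on this event. Letting $R\to\infty$ and then $r\to0$ along a sequence, we
obtain $W(X_n)\to0$, that is $X_n\to\xs$, almost surely.\qedhere
\end{itemize}
\end{proof}

It remains to establish the lemma.

\begin{proof}[Proof of Lemma~\ref{lem}]
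Fix $0<\beta<\min(1,p-1)$, so that $\E(\norm{U(x,Z)}^{1+\beta})$ is bounded on
$\{W\le R\}$. Fix an integer $m\ge3$ with $1+\beta(m-1)\ge p$. Then $m>p$.

Consider one step, at time $n\ge s$, from a point $x$ with $W(x)\le\ell_n+r$. Put
$\gamma=\gamma_{n+1}$, which we may assume to be at most $1$, and
\[
U=U(x,Z),\qquad B=\{\gamma\norm U\le1\},\qquad
\Delta=W(x-\gamma U)-W(x)+\ell_n-\ell_{n+1}.
\]
On $B$ we have $|\Delta|\le C\gamma(1+\norm U)$. Therefore
\[
\P(B^c)\le C\gamma^p,\qquad \E(\Delta^2\mathbf 1_B)\le C\gamma^{1+\beta},\qquad
\E(|\Delta|^m\mathbf 1_B)\le C\gamma^p.
\]
The last bound comes from
$\E(\norm U^m\mathbf 1_B)\le C\int_0^{1/\gamma}t^{m-1-p}\,dt$. If $W(x)\ge r$ and
$s_0$ is large, Taylor's formula also gives
\begin{align*}
\E(\Delta\mathbf 1_B)
&\le-\gamma(u(x)\,|\,\nabla W(x))
+C\,\E\big(\gamma\norm U\mathbf 1_{B^c}+\gamma^2\norm U^2\mathbf 1_B\big)+c\gamma\\
&\le-2c\gamma+C\gamma^{1+\beta}\le-c\gamma.
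\end{align*}

Let $g(v)=\min(v^+,r)^m$ and $y=(W(x)-\ell_n)^+\le r$. Note that $y>0$ implies
$W(x)>r$. Expanding $v\mapsto(v^+)^m$ at $W(x)-\ell_n$, we find
\[
g\big(W(x-\gamma U)-\ell_{n+1}\big)
\le y^m+my^{m-1}\Delta+C\big(y^{m-2}\Delta^2+|\Delta|^m\big).
\]
We use this inequality on $B$ and the bound $g\le r^m$ on $B^c$, and obtain
\[
\E\big(g(W(x-\gamma U)-\ell_{n+1})\big)
\le y^m+\gamma y^{m-2}\big(C\gamma^\beta-mcy\big)+C\gamma^p.
\]
The middle term is positive only if $y\le C\gamma^\beta/(mc)$, and it is then at
most $C\gamma^{1+\beta(m-1)}\le C\gamma^p$. Thus
\[
\E\big(g(W(x-\gamma U)-\ell_{n+1})\big)\le g(W(x)-\ell_n)+C\gamma^p,
\]
where $C$ does not depend on $x$, $n$ or the sequence $(\ell_n)$.

Let $Y$ be the recursion in the statement and $\theta$ the first $i$ with
$W(Y_i)>\ell_i+r$. The process $g(W(Y_i)-\ell_i)$ is nonnegative, vanishes at
$i=s$ and equals $r^m$ at $i=\theta$. Summing the last inequality up to
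$\min(\theta,n)$ yields $r^m\,\P(\theta\le n)\le C\sum_{i=s+1}^n\gamma_i^p$.
\end{proof}

\section{The number of truncations}\label{sec:number}

Lighter tails away from the root are not needed for convergence, but they reduce
the number of restarts.

\begin{thm}\label{thm:tail}
In addition to the hypotheses of Theorem~\ref{thm:main}, assume that for some
$p\in(1,q]$ and every compact $K$,
$\sup_{x\in K}\sup_{t>0}t^p\,\P(\norm{U(x,Z)}>t)<\infty$. Then there is $C$ such
that, for all $z\ge1$,
\begin{equation}\label{eq:gf}
\E(z^{\sigma_\infty})\le2z^C\prod_{n\ge1}
\Big(1+Cz\gamma_n^q+Cz\gamma_n^p\,\ind{Cz\gamma_n^{p-1}\ge1}\Big)<\infty.
\end{equation}
If $\gamma_n=O(n^{-a})$ with $1/q<a\le1$, then
\begin{equation}\label{eq:kappa}
\limsup_{k\to\infty}\frac{\log\P(\sigma_\infty\ge k)}{k\log k}\le-\kappa,
\qquad
\kappa=\begin{cases}ap&\text{if }ap\ge1,\\[2pt]
\dfrac{a(p-1)}{1-a}&\text{if }ap<1.\end{cases}
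\end{equation}
\end{thm}

\begin{rem}
Lelong's hypotheses allow $p=q=2$, for which $\kappa=2a$. Also,
$X_n\in\ck_{\sigma_\infty}$ for all $n$. By \eqref{eq:gf} and dominated
convergence, all the moments of $\norm{X_n-\xs}$ therefore tend to zero whenever
the diameter of $\ck_j$ grows at most geometrically.
\end{rem}

\begin{proof}
Now $u$ exists everywhere. By \A1, $(u\,|\,\nabla W)$ has a positive lower bound
on every compact set avoiding $\xs$. Choose $r>0$ such that \A3 holds on
$\{W\le4r\}$. Let $R=W(X_0)+4r$, take $c$ as in Lemma~\ref{lem}, and put
$T=W(X_0)/c+\gamma_1$.

Let $s$ be large and $Y=Y^{s,X_0}$. Let $s'$ be the first $n\ge s$ with
$c(\Gamma_n-\Gamma_s)\ge W(X_0)$, so that $\Gamma_{s'}-\Gamma_s\le T$. Up to time
$s'$, we apply Lemma~\ref{lem} with exponent $p$ and
\[
\ell_n=\max\big(r,\,W(X_0)-c(\Gamma_n-\Gamma_s)\big).
\]
If the level $\ell_n+r$ has not been exceeded, then $W(Y_{s'})\le2r$. From time
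$s'$ on, we apply the lemma with exponent $q$, with $(2r,4r)$ in place of
$(r,R)$, and with $\ell_n=2r$. As long as neither bound fails, $Y$ stays in
$\{W\le R\}$. Hence there are $k_0$ and $C_1$ such that, for $k\ge k_0$ and on
$\{\nu_k=s\}$,
\begin{equation}\label{eq:cum}
\P(\nu_{k+1}\le n\,|\,\cf_s)\le\sum_{i=s+1}^nb_{s,i}\quad(n>s),\qquad
b_{s,i}=C_1\big(\gamma_i^q+\gamma_i^p\ind{i\le s'}\big).
\end{equation}

Let $I$ be the finite set $\{i:2C_1Tz\gamma_i^{p-1}\ge1\}$, and define
\[
\alpha_i=2C_1z\big(\gamma_i^q+\gamma_i^p\ind{i\in I}\big),\qquad
H(s)=2\prod_{i>s}(1+\alpha_i).
\]
The function $H$ is finite and nonincreasing, and
$\sum_{i>s}\alpha_iH(i)=H(s)-2$ by telescoping. Summation by parts in
\eqref{eq:cum} gives, on $\{\nu_k=s\}$,
\begin{align*}
1+z\,\E\big(H(\nu_{k+1})\ind{\nu_{k+1}<\infty}\,|\,\cf_s\big)
&\le1+z\sum_{i>s}b_{s,i}H(i)\\
&\le1+\frac{H(s)-2}2+H(s)\sum_{s<i\le s',\ i\notin I}\frac{\gamma_i}{2T}\le H(s).
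\end{align*}
Fix $N>k_0$. Backward induction from $k=N$ to $k=k_0$ shows that
\[
\E\big(z^{\min(\sigma_\infty,N)-k}\,|\,\cf_{\nu_k}\big)\le H(\nu_k)
\quad\text{on }\{\nu_k<\infty\}.
\]
Letting $N\to\infty$, we get $\E(z^{\sigma_\infty})\le z^{k_0}H(0)$, which proves
\eqref{eq:gf}.

Now let $\gamma_n=O(n^{-a})$. For $b>1$ we have
$\sum_n\log(1+Czn^{-b})=O(z^{1/b})$ as $z\to\infty$. This handles the terms in
$\gamma_n^q$, since $\kappa\le ap\le aq$, and also the terms in $\gamma_n^p$ when
$ap>1$. When $ap\le1$, the latter contribute at most
\[
Cz\sum_{n\le Cz^{1/(a(p-1))}}n^{-ap}=z^{1/\kappa+o(1)}
\]
to the logarithm of the product. In all cases
$\log\E(z^{\sigma_\infty})\le z^{1/\kappa+o(1)}$. For $0<\kappa'<\kappa$,
Markov's inequality with $z=k^{\kappa'}$ gives
$\log\P(\sigma_\infty\ge k)\le-\kappa'k\log k+o(k)$, and \eqref{eq:kappa}
follows.
\end{proof}

\section{Optimality}\label{sec:opt}

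We do not claim that our hypotheses are necessary for each individual $U$. They
are sharp in the worst case: the tail $t^{-1}$ away from the root, the tail
$t^{-q}$ near it and the exponent $\kappa$ cannot be improved. For the first of
these, no choice of gains helps. In this section $\xs=0$ and $W(x)=\norm x^2/2$.

\begin{thm}\label{thm:opt}
\leavevmode
\begin{enumerate}
\item[(i)] Let $d=2$, $\norm{X_0}=4$, and let the $\ck_j$ be balls centred at
$0$. Take any gains satisfying \A2 and any function $\tau(t)\to\infty$. There is
a $U$ which satisfies \A3 and the conditions of Corollary~\ref{cor}(ii), with
\eqref{eq:weak} replaced by
\[
\sup_x\,t\,\P(\norm{U(x,Z)}>t)\le\tau(t)\quad\text{for large }t,
\]
and for which $\P(\norm{X_n}\ge1\text{ for all }n)\ge7/8$.
\item[(ii)] Let $U(x,z)=x+z$, $X_0\ne0$ and
$\sup_{t>0}t^q\,\P(\norm Z>t)=\infty$. There are gains satisfying \A2 for which
$\P(X_n\to0)=0$.
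\item[(iii)] Let $1<p\le q$ and $\gamma_n=n^{-a}$ with $1/q<a\le1$. There is an
algorithm satisfying the hypotheses of Theorem~\ref{thm:tail}, with $u$
continuous and $\sup_x\E(\norm{U(x,Z)}^p)<\infty$, for which
$\log\P(\sigma_\infty\ge k)\sim-\kappa\,k\log k$.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (i) and (iii) use the same planar model. Let $x^\perp$ be the rotation of
$x$ by a right angle, let $S\subset[1,\infty)$ be an interval, and let $Z$ be
real and symmetric. Let $f$ be continuous, with $f(0)=0$ and $0<f\le1$ on
$(0,\infty)$. We set $U(0,z)=0$ and
\[
U(x,z)=f(\norm x)\frac x{\norm x}+z\,\ind{\norm x\in S}\frac{x^\perp}{\norm x}.
\]
The noise is symmetric and vanishes near $0$. The centre of symmetry is
continuous in $x$ and has a positive scalar product with $x\ne0$. By
orthogonality,
\begin{equation}\label{eq:radial}
\|X_{n+\frac12}\|\ge\norm{X_n}-\gamma_{n+1},\qquad
\|X_{n+\frac12}\|\ge\gamma_{n+1}|Z_{n+1}|\,\ind{\norm{X_n}\in S}.
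\end{equation}

\emph{(i)} Take $S=[1,3]$. Choose $Z$ so that its law dominates half the standard
Cauchy law, $t\,\P(|Z|>t)\to\infty$, and $t\,\P(1+|Z|>t)\le\tau(t)$ for large
$t$. For instance, mix the Cauchy law equally with a symmetric law whose tail,
for $t\ge t_0$ with $t_0$ large, is the right-continuous version of
\[
t\mapsto\inf_{t_0\le v\le t}\ v^{-1}\min\big(\tau(v+1)/4,\sqrt v\big).
\]
Since $t\,\P(|Z|>t)\to\infty$, we have
\[
\delta_n:=\P\big(\gamma_i|Z_i|\le3\text{ for all }i>n\text{ with }
\Gamma_i-\Gamma_n\le1/2\big)\longrightarrow0.
\]
We shall choose $f$ so that the visits to the annulus $\{\norm x\in S\}$ occur
only when $\delta_n$ is very small.

For an integer $l\ge4$, let $\theta_l=\inf\{n:\norm{X_n}\ge l\}$. In particular,
$\theta_4=0$. Let $k_l$ be such that the radius of $\ck_{k_l}$ is at least
$l+5+\gamma_1$. Consider the times $n<\theta_{l+1}$ at which $\norm{X_n}\in S$
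and $l+1\le\gamma_{n+1}|Z_{n+1}|\le l+2$. At such a time, either
$\theta_{l+1}=n+1$, or a truncation occurs and $\sigma_n<k_l$. So there are at
most $k_l+1$ of them. Thanks to the Cauchy component, the condition on $Z_{n+1}$
has probability at least $c_l\gamma_{n+1}$ for some $c_l>0$. Hence
\begin{equation}\label{eq:occ}
\E\Big(\sum_{n<\theta_{l+1}}\gamma_{n+1}\ind{\norm{X_n}\in S}\Big)
\le D_l:=\frac{k_l+1}{c_l},
\end{equation}
and $D_l$ does not depend on $f$.

Choose increasing integers $N_l$ such that $\gamma_n\le1/4$ and
$\delta_n\le2^{-l}/D_l$ for all $n\ge N_l$. Then choose $f$ such that
$f\le1/(\gamma_1N_l)$ on $[l-1,\infty)$ for every $l\ge4$. While
$\norm{X_n}>l-1$, the motion is radial and inward, no truncation occurs, and the
norm decreases by at most $1/N_l$ per step. Consequently, $n\ge\theta_l$ and
$\norm{X_n}\le3$ imply $n\ge N_l$.

Let $A_n$ be the intersection of $\{\norm{X_n}\in S\}$ with the event defining
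$\delta_n$, which is independent of $\cf_n$. Splitting time into the intervals
$[\theta_l,\theta_{l+1})$ and using \eqref{eq:occ}, we obtain
\begin{equation}\label{eq:eighth}
\E\Big(\sum_n\gamma_{n+1}\mathbf 1_{A_n}\Big)
=\E\Big(\sum_n\gamma_{n+1}\delta_n\ind{\norm{X_n}\in S}\Big)
\le\sum_{l\ge4}2^{-l}=\frac18.
\end{equation}

Suppose that there is a first time $n_1$ with $\norm{X_{n_1}}<1$, and let $n_0$
be the last earlier time with $\norm{X_{n_0}}>3$. No truncation occurs in
$(n_0,n_1]$, because $\norm{X_0}=4$. By \eqref{eq:radial},
$\Gamma_{n_1}-\Gamma_{n_0}>2$, and $\gamma_i|Z_i|\le3$ for $n_0+1<i\le n_1$. Thus
$A_n$ occurs for every $n>n_0$ with $\Gamma_n\le\Gamma_{n_1}-1/2$. Since
$\gamma_{n_0+1}\le1/4$, this gives $\sum_n\gamma_{n+1}\mathbf 1_{A_n}>1$. By
\eqref{eq:eighth}, that event has probability at most $1/8$.

\emph{(ii)} Choose $t_k\uparrow\infty$ with $t_k^q\,\P(\norm Z>t_k)\ge2^k$. Take
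$\lceil1/\P(\norm Z>t_k)\rceil$ copies of $1/t_k$ for each $k\ge1$, add the
numbers $1/n$, $n\ge1$, and arrange all these terms in nonincreasing order. The
resulting gains satisfy \A2, and $\sum_n\P(\gamma_n\norm{Z_n}>1)=\infty$. By the
Borel--Cantelli lemma, $\gamma_n\norm{Z_n}>1$ infinitely often, almost surely. On
the other hand, since $X_0\ne0$, the convergence $X_n\to0$ would force the
truncations to stop, and then $\gamma_nZ_n\to0$.

\emph{(iii)} In the planar model, take $S=[1,\infty)$, $f(v)=\min(v,1)$ and
$\norm{X_0}=3$. Let $\P(|Z|>t)=t^{-p}(\log t)^{-2}$ for large $t$, so that
$\E(|Z|^p)<\infty$. Let $\ck_j$ be the centred ball of radius $R_j=3+\log(1+j)$.
Theorem~\ref{thm:tail} applies and gives the upper bound.

If $\gamma_n|Z_n|>R_k$ for all $n\le k$, then each of the first $k$ steps is a
truncation. Therefore
\[
\P(\sigma_\infty\ge k)\ge\P(|Z|>R_kk^a)^k=k^{-(ap+o(1))k},
\]
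which is the required lower bound when $ap\ge1$.

When $ap<1$, we have $a<1$. Put $b=a/(1-a)$ and $I_j=\{n:j-1<\Gamma_n\le j\}$. Up
to constant factors, $I_j$ has $j^b$ elements and $\gamma_n$ equals $j^{-b}$ on
$I_j$. Let $E_j$ be the event that $\gamma_n|Z_n|>R_k$ for some $n\in I_j$. The
events $E_1,\dots,E_k$ are independent and, uniformly in $j\le k$,
\[
\P(E_j)\ge k^{-o(1)}j^{-b(p-1)}\ge k^{-\kappa-o(1)}.
\]
Suppose that they all occur, and pick such an index $n_j$ in each $I_j$. Then
$\Gamma_{n_1}\le1$ and $\Gamma_{n_{j+1}}-\Gamma_{n_j}<2$. By \eqref{eq:radial},
if $X_s=X_0$, then $\norm{X_n}\ge1$ as long as $\Gamma_n-\Gamma_s\le2$. By
induction, each $n_j$ is a truncation time, unless $k$ truncations have already
taken place. Hence $\P(\sigma_\infty\ge k)\ge k^{-(\kappa+o(1))k}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrieu et~al.(2005)]{amp}
C.~Andrieu, \'E.~Moulines and P.~Priouret.
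Stability of stochastic approximation under verifiable conditions.
\emph{SIAM J. Control Optim.}, 44:283--312, 2005.

\bibitem[Benveniste et~al.(1990)]{bmp}
A.~Benveniste, M.~M\'etivier and P.~Priouret.
\emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem[Borkar(2002)]{borkar}
V.~S. Borkar. On the lock-in probability of stochastic approximation.
\emph{Combin. Probab. Comput.}, 11:11--20, 2002.

\bibitem[Chen(2002)]{chen}
H.-F. Chen. \emph{Stochastic Approximation and Its Applications}. Kluwer, 2002.

\bibitem[Chen and Zhu(1986)]{chenzhu}
H.-F. Chen and Y.-M. Zhu.
Stochastic approximation procedures with randomly varying truncations.
\emph{Scientia Sinica Ser. A}, 29:914--926, 1986.

\bibitem[Fort et~al.(2016)]{fort}
G.~Fort, \'E.~Moulines, A.~Schreck and M.~Vihola.
Convergence of Markovian stochastic approximation with discontinuous dynamics.
\emph{SIAM J. Control Optim.}, 54:866--893, 2016.

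\bibitem[Karandikar et~al.(2025)]{krv}
R.~L. Karandikar, B.~V. Rao and M.~Vidyasagar.
Revisiting stochastic approximation and stochastic gradient descent.
arXiv:2505.11343, 2025.

\bibitem[Lelong(2008)]{lelong}
J.~Lelong. Almost sure convergence of randomly truncated stochastic algorithms
under verifiable conditions. \emph{Statist. Probab. Lett.}, 78:2632--2636, 2008.

\bibitem[Nevel'son and Has'minskii(1976)]{nh}
M.~B. Nevel'son and R.~Z. Has'minskii.
\emph{Stochastic Approximation and Recursive Estimation}.
American Mathematical Society, 1976.

\bibitem[Nguyen et~al.(2026)]{nguyen}
H.~H. Nguyen, Q.~Nguyen, A.~D. Nguyen and S.~T. Maguluri.
Almost sure convergence of nonlinear stochastic approximation: an interplay of
noise and step size. arXiv:2602.10580, 2026.

\bibitem[Pruitt(1981)]{pruitt}
W.~E. Pruitt. The growth of random walks and L\'evy processes.
\emph{Ann. Probab.}, 9:948--956, 1981.

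\bibitem[Robbins and Monro(1951)]{rm}
H.~Robbins and S.~Monro. A stochastic approximation method.
\emph{Ann. Math. Statist.}, 22:400--407, 1951.

\bibitem[Yaji and Bhatnagar(2017)]{yaji}
V.~G. Yaji and S.~Bhatnagar.
Analysis of stochastic approximation schemes with set-valued maps in the absence
of a stability guarantee and their stabilization. arXiv:1701.07590, 2017.

\end{thebibliography}

\end{document}
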